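\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}

\title{Operator Neural Jump ODEs: a short proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{KLT} states that loss-minimizing Operator Neural Jump ODEs converge to the conditional expectation of a function-valued process given its past observations. We give a short proof. The hidden dynamics are chosen affine, so that they only keep time and record recent observations, and the whole prediction is left to the readout network. The approximation then reduces to martingale convergence and universal approximation under a single probability measure. The argument needs no derivative of the conditional expectation, no tail estimates and no propagation of errors along the ODE. It covers both kernel architectures of the model and its self-imputation of missing values.
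\end{abstract}

\section{Introduction}

Yield curves and volatility surfaces are functions that move in continuous time, but a market reveals them only through finitely many quotes, at irregular times and locations. Anyone who forecasts them has to revise the forecast as the quotes arrive. In the mean-square sense, the best such forecast is the conditional expectation given the observations so far, and one would like to learn it from data.

Neural ODEs \citep{Chen} and ODE-RNNs \citep{Rubanova} supply continuous-time architectures for this task. The Neural Jump ODE (NJ-ODE) of \citet{Herrera} added a loss function under which convergence to the conditional expectation can be proved. Using signatures, the guarantee was extended to path-dependent processes \citep{KNT} and to input-output systems \citep{Heiss}. For function-valued processes, \citet{KLT} introduced the Operator NJ-ODE (O-NJ-ODE), which borrows its kernel from neural operators \citep{Kovachki}. Their Theorem~4.1 is the subject of this paper.

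Their proof, like its predecessors, makes the hidden state follow the conditional expectation. The jump network approximates its value at observation times, and the vector field approximates its time derivative. Each network has its own input measure and its own truncation to bounded numbers of observations. The errors outside the truncations have to be controlled, and the two approximations are then combined along the ODE.

We let the hidden state follow the data instead. A constant vector field provides a clock, and an affine jump map provides a shift register. If the history is written as an infinite array with the newest observations first, the hidden state holds an $L\times L$ corner of this array. These corners generate an increasing sequence of $\sigma$-algebras, so martingale convergence shows that a readout of the hidden state can approximate any square-integrable function of time, location and history. This replaces the estimates above, and the differentiability assumption becomes unnecessary.

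Combining a shift register, martingale convergence and a network readout is an idea from discrete-time reservoir computing, due to \citet[Proposition~III.1 and Corollary~III.6]{GO}. \citet{KLT} also store observations by shifting, and we use their device for selecting observations inside the kernel. The passage from the loss to the metrics, by orthogonality and the Cauchy--Schwarz inequality, is standard in the NJ-ODE papers cited above. Our contribution is to show that the reservoir argument gives the whole approximation step for the O-NJ-ODE, including continuous time, unbounded numbers of observation points and self-imputation.

\subsection{Outline of the Paper}
Section~\ref{sec:setting} gives the setting and Section~\ref{sec:model} the model. Both follow \citet{KLT}, and we write out the conventions that they use in the course of their proof. Section~\ref{sec:conv} contains the theorem and its proof. Beyond textbook probability \citep{Kallenberg}, we rely only on the universal approximation theorems of \citet{Hornik}.

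\section{Problem Setting}\label{sec:setting}

\subsection{Technical Background and Observation Framework}

Let $\Xi\subset\R^{d_\Xi}$ be bounded, let $\mu_\Xi$ be a Borel probability measure on it, and put $\HH=L^2(\Xi,\R^{d_X};\mu_\Xi)$. Let $X=(X_t)_{t\in[0,T]}$ be a c\`adl\`ag $\HH$-valued process that is square integrable, by which we mean $\sup_t\E\|X_t\|_\HH^2<\infty$.\footnote{Finiteness for each $t$ separately is too weak for the theorem to hold. If $X$ is a martingale on $[0,T)$ with $X_0=1$ that tends to $X_T=0$, and it is observed at $0$ and $T$, then the conditional expectation has left limit $1$ at $T$, while the optimal prediction is $0$.} We set $X_{0-}=X_0$. Point values $X_t(x)$ refer to a fixed jointly Borel choice of representatives $(u,x)\mapsto u(x)$ on $\HH\times\Xi$.\footnote{Fix a sequence of Borel functions that is dense in $\HH$, and let $u_l$ be its first member within distance $2^{-l}$ of $u$. Take $u(x)=\lim_l u_l(x)$ where the limit exists, and $0$ elsewhere.}

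The \emph{observation framework} $D$ is the collection of the following random variables.
\begin{itemize}
\item The number $n\ge1$ of observation times, and the times $0=t_0<\dots<t_{n-1}\le T$. We put $t_i=\infty$ for $i\ge n$, $\kappa(t)=\max\{i:t_i\le t\}$ and $K=\sup\{k:\P(n>k)>0\}$.
\item The number $J_i\ge1$ of points observed at time $t_i$, and the points $\xi^i_j\in\Xi$.
\item The masks $M^i_j\in\{0,1\}^{d_X}$, which mark the observed components.
\end{itemize}
With $\odot$ the componentwise product, the $j$-th \emph{record} at time $t_i$ is
\[
r^i_j=\big(M^i_j\odot X_{t_i}(\xi^i_j),\ \xi^i_j,\ M^i_j,\ J_i\big)\quad\text{for }j\le J_i,\qquad r^i_j=0\quad\text{for }j>J_i.
\]
The $i$-th \emph{batch} is $B_i=(t_i,r^i_1,r^i_2,\dots)$. We list the \emph{history} with the newest batch first,
\[
O^i=(B_i,B_{i-1},\dots,B_0,0,0,\dots),
\]
and put $O^i=0$ if $i=-1$ or $i\ge n$. Histories take values in a countable product $\mathcal O$ of copies of $\R$. Statements about the indices $i,j$ are meant on the event $\{i<n,\ j\le J_i\}$.

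The information available at time $t$ is $\A_t=\sigma(O^{\kappa(t)})$. At and just before $t_i$ it is $\A_{t_i}=\sigma(O^i)$ and $\A_{t_i-}=\sigma(t_i,O^{i-1})$. The process to be learned is
\[
\hat X_t=\E[X_t\mid\A_t],\qquad \hat X_{0-}=\E[X_0].
\]

Let $\mathbb D$ be the set of c\`adl\`ag $\HH$-valued $(\A_t)$-adapted processes $Z$, each with a deterministic prior value $Z_{0-}$. Since we evaluate them at observation points, $Z_{t_i}$ and $Z_{t_i-}$ come with representatives, measurable for $\A_{t_i}\otimes\mathcal B(\Xi)$ and $\A_{t_i-}\otimes\mathcal B(\Xi)$ respectively. For $\hat X$ these are the pointwise conditional means constructed in Lemma~\ref{lem:F}.

\subsection{Model Assumptions}

\begin{assumption}\label{a:mask}
For every $k\le K$, the masks $(M^k_j)_j$ are independent of $\sigma(n,J_k,(\xi^k_j)_j)\vee\A_{t_k-}$, and each component of each mask equals $1$ with positive probability.
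\end{assumption}
\begin{assumption}\label{a:jump}
$X_{t_i}=X_{t_i-}$ almost surely, for all $i<n$.
\end{assumption}
\begin{assumption}\label{a:cadlag}
$\hat X$ has a c\`adl\`ag version, which we use throughout.
\end{assumption}
\begin{assumption}\label{a:L2}
$\E\big[\frac1n\sum_{i<n}\frac1{J_i}\sum_{j\le J_i}|X_{t_i}(\xi^i_j)|_2^2\big]<\infty$.
\end{assumption}
\begin{assumption}\label{a:n}
$\E[n]<\infty$.
\end{assumption}
\begin{assumption}\label{a:iid}
The points $\xi^i_j$ are i.i.d.\ with law $\mu_\Xi$.
\end{assumption}
\begin{assumption}\label{a:indep}
$X$ is independent of $D$.
\end{assumption}

\begin{rem}
These are the seven assumptions of \citet{KLT}, with two of them weakened. They obtain Assumption~\ref{a:cadlag} from the existence of a square-integrable generalized time derivative, and their Assumption~\ref{a:n} also requires $\E[\sup_{i<n}J_i]<\infty$. Assumption~\ref{a:mask} is written in the form in which Step~1 of their proof applies it.
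\end{rem}

\begin{definition}
For $Z,Z'\in\mathbb D$, $\Delta=Z-Z'$ and $0\le k\le K$, let
\[
d_k(Z,Z')=\E\Big[\,|M^k_1\odot\Delta_{t_k}(\xi^k_1)|_1+|\Delta_{t_k-}(\xi^k_1)|_1\ \Big|\ n>k\Big].
\]
The two processes are \emph{indistinguishable} if all these distances vanish.
\end{definition}

\section{The Operator Neural Jump ODE Model}\label{sec:model}

Let $\NN$ be a class of feedforward networks with Lipschitz activations that contains the affine maps and is dense in $L^2(\R^a,\R^b;\lambda)$ for all $a,b$ and every finite measure $\lambda$. Widths and weights are free parameters. In particular, placing copies of a scalar network $\alpha\in\NN$ side by side gives the networks $z\mapsto\sum_l c_l\,\alpha(w_l\cdot z+\beta_l)$ in $\NN$.

\subsection{O-NJ-ODE Definition}

\begin{definition}
Let $f,\rho,g\in\NN$. For $x\in\Xi$, the hidden state $H$ and the output $Y$ of the \emph{O-NJ-ODE} are given by
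\begin{align*}
H_{0-}(x)&=\rho(0,0,x,0),\\
H_{t_i}(x)&=\rho\big(H_{t_i-}(x),t_i,x,\psi_i(x)\big),\\
\tfrac{d}{dt}H_t(x)&=f\big(H_t(x),t,t_{\kappa(t)},x\big)\quad\text{between observation times},\\
Y_t(x)&=g(H_t(x)),
\end{align*}
where $\psi_i$ is the generalized kernel described below.
\end{definition}

\paragraph{The Generalized Kernel.}
The kernel receives \emph{self-imputed} records $\tilde r^i_j$. For $j\le J_i$ they arise from $r^i_j$ by replacing the first entry with
\[
M^i_j\odot X_{t_i}(\xi^i_j)+(1-M^i_j)\odot Y_{t_i-}(\xi^i_j),
\]
and for $j>J_i$ they are $0$. We allow either of the two architectures of \citet{KLT},
\begin{equation}\label{eq:kernels}
\psi_i(x)=\tilde\psi(t_i,x,\tilde r^i_1,\dots,\tilde r^i_L)
\qquad\text{or}\qquad
\psi_i(x)=\frac1{J_i}\sum_{j=1}^{J_i}\varphi^1(x,\tilde r^i_j)\odot\varphi^2(j),
\end{equation}
with $\tilde\psi,\varphi^1,\varphi^2\in\NN$ and trainable $L$.

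We collect all weights in $\theta\in\Theta$ and write $Y^\theta\in\mathbb D$ for the output. Let $\Theta_m$ consist of those $\theta$ for which every network has width, depth and weight norm at most $m$. These sets increase to $\Theta$.

\paragraph{Labels within a Batch.}
The metric $d_k$ looks only at the point labelled $1$, whereas the loss will average over all points. \citet{KLT} ask that a batch be processed independently of its order, and in Step~1 of their proof they connect the two quantities through the following convention.
\begin{itemize}
\item[(S)] Permuting the pairs $(\xi^k_j,M^k_j)$, $j\le J_k$, of a batch changes neither the law of $D$ nor the output of the trained model.
\end{itemize}
The second half of (S) holds for every $\theta$ if each batch is sorted lexicographically by $(\xi^k_j,M^k_j)$ before it enters \eqref{eq:kernels}. Our proof applies with or without this sorting. It uses (S) in one equality at the very end; see also Remark~\ref{rem:S}.

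\subsection{Objective Function}

For random variables $a_{i,j}$ write
\[
\Eb[a_{i,j}]=\E\Big[\frac1n\sum_{i=0}^{n-1}\frac1{J_i}\sum_{j=1}^{J_i}a_{i,j}\Big].
\]
This is the expectation under a probability measure on the triples $(\omega,i,j)$. It defines a Hilbert seminorm on processes,
\[
\|U\|_*^2=\Eb\Big[|M^i_j\odot U_{t_i}(\xi^i_j)|_2^2+|M^i_j\odot U_{t_i-}(\xi^i_j)|_2^2\Big].
\]
By Assumption~\ref{a:jump}, the objective functions of \citet{KLT} can be written as
\[
\Psi(Z)=\|X-Z\|_*^2\quad(Z\in\mathbb D),\qquad\Phi(\theta)=\Psi(Y^\theta)\quad(\theta\in\Theta).
\]

\section{Convergence Guarantees}\label{sec:conv}

\begin{theorem}[{\citealp[Theorem~4.1]{KLT}}]\label{thm:main}
Suppose that Assumptions~\ref{a:mask} to~\ref{a:indep} hold, and let $\theta^{\min}_m\in\argmin_{\theta\in\Theta_m}\Phi(\theta)$. Then $\hat X$ is the unique minimizer of $\Psi$ on $\mathbb D$ up to indistinguishability, and
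\[
\Phi(\theta^{\min}_m)\xrightarrow{m\to\infty}\Psi(\hat X).
\]
Moreover, with the labelling convention \textup{(S)}, $d_k(Y^{\theta^{\min}_m},\hat X)\to0$ for every $0\le k\le K$.
\end{theorem}

From now on, $O^i$ lists each batch in the order in which the kernel reads it. Whether or not this order is the sorted one, $O^{\kappa(t)}$ is $\A_t$-measurable, and
\[
\G_i=\sigma(D,O^i)
\]
is the same $\sigma$-algebra. We begin with two routine lemmas. The first says that knowing the entire framework does not improve the prediction.

\begin{lemma}\label{lem:F}
There is a measurable $F:[0,T]\times\Xi\times\mathcal O\to\R^{d_X}$ such that $F(t_i,\cdot,O^i)$ represents $\hat X_{t_i}$ and $F(t_i,\cdot,O^{i-1})$ represents $\hat X_{t_i-}$. These representatives do not depend on the order within the batches, and
\begin{equation}\label{eq:cond}
\hat X_{t_i}(\xi^i_j)=\E[X_{t_i}(\xi^i_j)\mid\G_i],\qquad
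\hat X_{t_i-}(\xi^i_j)=\E[X_{t_i}(\xi^i_j)\mid\G_{i-1}].
\end{equation}
\end{lemma}

\begin{proof}
Let $P(O^i,\cdot)$ be a regular conditional law of the path $X$ given $O^i$. One kernel $P$ serves for all $i$, because a nonzero history determines $i$, and $P(0,\cdot)$ can be taken to be the law of $X$. Put $F(t,x,o)=\int y_t(x)\,P(o,dy)$, with value $0$ if the integral does not exist.

Let $D^i$ be $O^i$ with the observed values deleted. It is a function of $D$, and $\sigma(X,O^i)=\sigma(X,D^i)$. By Assumption~\ref{a:indep}, the law of $D$ given $(X,O^i)$ therefore depends only on $D^i$, so $X$ and $D$ are conditionally independent given $O^i$. Thus $P(O^i,\cdot)$ is also the law of $X$ given $\G_i$, which does not involve the order. For a $D$-measurable time $s$ and point $\zeta$, disintegration gives
\[
F(s,\cdot,O^i)=\E[X_s\mid\G_i]\quad\text{in }\HH,\qquad F(s,\zeta,O^i)=\E[X_s(\zeta)\mid\G_i],
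\]
the latter wherever the conditional expectation exists. For $X_{t_i}(\xi^i_j)$ it exists by Assumption~\ref{a:L2}.

It remains to identify $\hat X$ at $t_i$ and $t_i-$. For fixed $t$, we have $\E[X_t\mid\sigma(D)\vee\A_t]=F(t,\cdot,O^{\kappa(t)})$. This is $\A_t$-measurable, so it equals $\hat X_t$. For $i\ge1$, take $D$-measurable rational times $s_l\uparrow t_i$ in $(t_{i-1},t_i)$. Then $\hat X_{s_l}=\E[X_{s_l}\mid\G_{i-1}]$. The $X_{s_l}$ are bounded in $L^2$ by independence, and tend to $X_{t_i}$ almost surely by Assumption~\ref{a:jump}, hence in $L^1$. So $\hat X_{t_i-}=\E[X_{t_i}\mid\G_{i-1}]$, which for $i=0$ holds by definition. In the same way, times $s_l\downarrow t_i$ in $\mathbb Q\cup\{T\}$ with $\kappa(s_l)=i$ give $\hat X_{t_i}=\E[X_{t_i}\mid\G_i]$.
\end{proof}

\begin{lemma}\label{lem:UAT}
The bounded networks in $\NN$ are dense in $L^2(\R^a,\R^b;\lambda)$ for every finite measure $\lambda$, and they approximate every continuous function uniformly on compact sets.
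\end{lemma}

\begin{proof}
If $\gamma:\R\to\R$ is bounded, continuous and nonconstant, the finite sums $\sum_l c_l\,\gamma(w_l\cdot z+\beta_l)$ have both density properties \citep[Theorems~1 and~2]{Hornik}. Being dense, $\NN$ contains a non-affine $\alpha:\R\to\R$. Since $\alpha$ is Lipschitz, $\gamma=\alpha(\cdot+h)-\alpha$ is bounded. It is nonconstant for some $h$, as otherwise $\alpha-\alpha(0)$ would be additive and continuous, hence linear. For this $\gamma$ the sums are bounded and belong to $\NN$.
\end{proof}

The proof of the theorem has three steps. We identify the minimizer, approximate it in the seminorm, and pass to the metrics.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1:} For every $Z\in\mathbb D$,
\begin{equation}\label{eq:pyth}
\Psi(Z)=\Psi(\hat X)+\|Z-\hat X\|_*^2 .
\end{equation}
Indeed, $\|\hat X\|_*\le\|X\|_*<\infty$ by \eqref{eq:cond}, Jensen's inequality and Assumption~\ref{a:L2}. If $\|Z\|_*=\infty$, both sides are therefore infinite. Otherwise put $\Delta=Z-\hat X$ and expand the square. By \eqref{eq:cond}, $(X-\hat X)_{t_i}(\xi^i_j)$ has mean zero given $\G_i$, while $\Delta_{t_i}(\xi^i_j)$, $n$, $J_i$ and $M^i_j$ are $\G_i$-measurable. The same holds at $t_i-$ with $\G_{i-1}$. So the cross terms vanish, which proves \eqref{eq:pyth} and shows that $\hat X$ is a minimizer.

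Fix $k\le K$ and set
\[
e_j=\one_{\{n>k\}}\Big(|M^k_j\odot\Delta_{t_k}(\xi^k_j)|_2^2+|M^k_j\odot\Delta_{t_k-}(\xi^k_j)|_2^2\Big)^{1/2}.
\]
By Assumption~\ref{a:mask}, $M^k_1$ is independent of $\one_{\{n>k\}}\Delta_{t_k-}(\xi^k_1)$. Inserting the mask into the second term of $d_k$ thus costs at most a factor $1/p_k$, where $p_k=\min_c\P((M^k_1)_c=1)>0$. Comparing the $1$-norm and the $2$-norm on $\R^{2d_X}$, we get
\begin{equation}\label{eq:dk}
d_k(Z,\hat X)\le C_k\,\E[e_1],\qquad C_k=\frac{\sqrt{2d_X}}{p_k\,\P(n>k)}.
\end{equation}
If $Z$ is also a minimizer, then $\|\Delta\|_*=0$. Hence $e_1=0$ almost surely, and $d_k(Z,\hat X)=0$.

\medskip
\textbf{Step 2:} We show that $\inf_{\theta\in\Theta}\|Y^\theta-\hat X\|_*=0$. Fix $\varepsilon>0$.

\emph{The readout.} Define a probability measure on $[0,T]\times\Xi\times\mathcal O$ by
\[
\nu(A)=\tfrac12\,\Eb\big[\one_A(t_i,\xi^i_j,O^i)+\one_A(t_i,\xi^i_j,O^{i-1})\big].
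\]
Then $F\in L^2(\nu)$, again by \eqref{eq:cond}, Jensen's inequality and Assumption~\ref{a:L2}. Let $\pi_L(t,x,o)$ be the finite-dimensional vector that consists of $t$, $x$ and the first $L$ batches of $o$, each cut off after its first $L$ records. The $\sigma$-algebras $\sigma(\pi_L)$ increase and generate the product $\sigma$-algebra. By martingale convergence, $\E_\nu[F\mid\pi_L]\to F$ in $L^2(\nu)$. For large $L$, Lemma~\ref{lem:UAT} with $\lambda=\nu\circ\pi_L^{-1}$ therefore gives a bounded $g\in\NN$ with $\|g\circ\pi_L-F\|_{L^2(\nu)}<\varepsilon$. Put
\[
Y^\circ_t(x)=g\big(\pi_L(t,x,O^{\kappa(t)})\big).
\]
Since $g$ is continuous, $Y^\circ_{t_i-}(x)=g(\pi_L(t_i,x,O^{i-1}))$; for $i=0$ we take this as the definition. Dropping the masks yields
\begin{equation}\label{eq:ideal}
\|Y^\circ-\hat X\|_*^2\le2\,\|g\circ\pi_L-F\|_{L^2(\nu)}^2<2\varepsilon^2 .
\end{equation}

\emph{The hidden state.} Write it as $h=(s,z,b_1,\dots,b_L)$, where each block $b_l$ has room for one time and $L$ records. Take the affine maps
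\[
f\equiv(1,0,\dots,0),\qquad\rho(h,t,x,p)=\big(t,\,x,\,(t,p),\,b_1,\dots,b_{L-1}\big).
\]
With $i=\kappa(t)$, and with blocks of negative index equal to $0$, they give
\begin{equation}\label{eq:state}
H_t(x)=\big(t,\,x,\,(t_i,\psi_i(x)),\dots,(t_{i-L+1},\psi_{i-L+1}(x))\big).
\end{equation}
This also holds at $0-$ with $i=-1$. Hence $H_t(x)=\pi_L(t,x,O^{\kappa(t)})$, and the output is exactly $Y^\circ$, provided that
\begin{equation}\label{eq:copy}
\psi_i(x)=(r^i_1,\dots,r^i_L).
\end{equation}

\emph{The kernel.} The continuous map $R(v,\zeta,M,J)=(M\odot v,\zeta,M,J)$ sends $\tilde r^i_j$ to $r^i_j$, whatever values were imputed. So both kernels in \eqref{eq:kernels} satisfy \eqref{eq:copy} with continuous functions in place of networks. For the first, let $\tilde\psi$ apply $R$ to each record. For the second, let the $l$-th block of $\varphi^1(x,v,\zeta,M,J)$ be $J\,R(v,\zeta,M,J)$, and let every entry of the $l$-th block of $\varphi^2(j)$ be $(1-|j-l|)^+$, for $1\le l\le L$.

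By Lemma~\ref{lem:UAT}, choose sequences of networks that converge to these functions uniformly on compact sets. Together with the fixed $f,\rho,g$ they define weights $\theta^{(q)}\in\Theta$. Fix $\omega$. There are finitely many observations, and all imputed values are bounded by $\sup|g|$, so the inputs of the kernel stay in one compact set for all $q$. Hence \eqref{eq:copy} holds in the limit $q\to\infty$. By \eqref{eq:state} and the continuity of $g$, we have $Y^{\theta^{(q)}}\to Y^\circ$ at all $(t_i,\xi^i_j)$ and $(t_i-,\xi^i_j)$. All outputs are bounded by $\sup|g|$, so bounded convergence under $\Eb$ gives $\|Y^{\theta^{(q)}}-Y^\circ\|_*\to0$. With \eqref{eq:ideal}, the claim of this step follows.

\medskip
\textbf{Step 3:} The sets $\Theta_m$ increase to $\Theta$. By \eqref{eq:pyth} and Step~2,
\[
\Phi(\theta^{\min}_m)\xrightarrow{m\to\infty}\inf_{\theta\in\Theta}\Phi(\theta)=\Psi(\hat X).
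\]
Now take $Z=Y^{\theta^{\min}_m}$ in Step~1. By (S) and Lemma~\ref{lem:F}, the variables $e_1,\dots,e_{J_k}$ have the same law given $J_k$. The Cauchy--Schwarz inequality and \eqref{eq:pyth} then give
\begin{equation}\label{eq:CS}
\E[e_1]^2=\E\Big[\frac1{J_k}\sum_{j=1}^{J_k}e_j\Big]^2
\le\E[n]\;\E\Big[\frac1{nJ_k}\sum_{j=1}^{J_k}e_j^2\Big]
\le\E[n]\,\big(\Phi(\theta^{\min}_m)-\Psi(\hat X)\big).
\end{equation}
The right-hand side tends to $0$ by Assumption~\ref{a:n}, and \eqref{eq:dk} completes the proof.
\end{proof}

\begin{rem}
The construction in \citet{KLT} uses the first kernel in \eqref{eq:kernels} and treats its inputs as the masked records $r^i_j$. In that case a coordinate projection satisfies \eqref{eq:copy}. Lemma~\ref{lem:UAT} and the last part of Step~2 can then be omitted, and we need only that $\NN$ contains the affine maps and is dense in $L^2$.
\end{rem}

\begin{rem}\label{rem:S}
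Convention \textup{(S)} enters only through the equality in \eqref{eq:CS}. Without it, keeping just the term $j=1$ gives
\[
\E[e_1]^2\le\E[nJ_k\one_{\{n>k\}}]\,\big(\Psi(Z)-\Psi(\hat X)\big).
\]
So \textup{(S)} can be dropped whenever $\E[nJ_k\one_{\{n>k\}}]<\infty$. If both conditions fail, the excess loss need not control $d_k$, and we make no claim about $d_k$. For an example, let $d_X=1$ and $X=0$, let all masks be $1$, and let the points be uniform on $[0,1]$ and independent of $n$. Take $J_i=n$ with $\E[n]<\infty=\E[n^2]$, and put
\[
S_N=\E[n^2\one_{\{n\le N\}}],\qquad Z_{0-}=0,\qquad Z_t(x)=S_N^{-1}n^2\one_{\{n\le N\}}\one_{\{|x-\xi^0_1|<\delta\}}.
\]
Then $d_0(Z,\hat X)=1$, while $\Psi(Z)\to1/S_N$ as $\delta\to0$, and $S_N\to\infty$.
\end{rem}

\section{Conclusion}

The convergence of the O-NJ-ODE follows from two properties of the architecture: its hidden state can hold the current time and a growing part of the history, and its readout is a universal approximator. The conditional expectation need not solve a differential equation between observations. The affine dynamics serve only as a comparison in the proof, and the theorem concerns minimizers over the full model class.

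\begin{thebibliography}{99}

\bibitem[Chen et~al.(2018)]{Chen}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt and D.~Duvenaud.
Neural ordinary differential equations. \emph{NeurIPS}, 2018.

\bibitem[Gonon and Ortega(2020)]{GO}
L.~Gonon and J.-P. Ortega.
Reservoir computing universality with stochastic inputs.
\emph{IEEE Transactions on Neural Networks and Learning Systems}, 31(1):100--112, 2020. arXiv:1807.02621.

\bibitem[Heiss et~al.(2024)]{Heiss}
J.~Heiss, F.~Krach, T.~Schmidt and F.~B. Tambe-Ndonfack.
Nonparametric filtering, estimation and classification using neural jump ODEs. arXiv:2412.03271, 2024.

\bibitem[Herrera et~al.(2021)]{Herrera}
C.~Herrera, F.~Krach and J.~Teichmann.
Neural jump ordinary differential equations: consistent continuous-time prediction and filtering. \emph{ICLR}, 2021. arXiv:2006.04727.

\bibitem[Hornik(1991)]{Hornik}
K.~Hornik.
Approximation capabilities of multilayer feedforward networks.
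\emph{Neural Networks}, 4:251--257, 1991.

\bibitem[Kallenberg(2021)]{Kallenberg}
O.~Kallenberg.
\emph{Foundations of Modern Probability}. Third edition, Springer, 2021.

\bibitem[Kovachki et~al.(2023)]{Kovachki}
N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart and A.~Anandkumar.
Neural operator: learning maps between function spaces with applications to PDEs.
\emph{Journal of Machine Learning Research}, 24(89):1--97, 2023.

\bibitem[Krach et~al.(2022)]{KNT}
F.~Krach, M.~N\"ubel and J.~Teichmann.
Optimal estimation of generic dynamics by path-dependent neural jump ODEs. arXiv:2206.14284, 2022.

\bibitem[Krach et~al.(2026)]{KLT}
F.~Krach, O.~L\"othgren and J.~Teichmann.
Operator Neural Jump ODEs: $L^2$-optimal prediction in function spaces. arXiv:2607.23110, 2026.

\bibitem[Rubanova et~al.(2019)]{Rubanova}
Y.~Rubanova, R.~T.~Q. Chen and D.~Duvenaud.
Latent ordinary differential equations for irregularly-sampled time series. \emph{NeurIPS}, 2019.

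\end{thebibliography}

\end{document}
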